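# Necessary and Sufficient Matrix Inequalities for Minimax Adaptive Control of a Finite Set of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix inequalities are derived that characterize the infimal $\ell_2$-gain of deterministic adaptive state feedback for a finite set of discrete-time linear systems. They contain the sufficient condition of Rantzer (2021) as a special case. Every solution defines a switched linear controller with the prescribed gain, and a solution exists for every gain strictly above the infimum over all causal nonlinear controllers. For $N$ models with $n$ states and $m$ inputs, $n+m+N$ controller states suffice at any accuracy, and the closed loop can be made exponentially input-to-state stable. For a fixed problem, the number of inequalities is polynomial in the inverse accuracy. A first order example shows that the test is not exact without controller states. The inequalities are not jointly convex, and no efficient synthesis algorithm is claimed.

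**Keywords:** adaptive control, dynamic games, converse theorems

## 1. Introduction

An adaptive controller learns about a plant while regulating it. The conflict between these tasks was described by Feldbaum (1960), and a large theory of stability and convergence has grown out of the self-tuning regulator of Åström and Wittenmark (1973). A bound on the $\ell_2$-gain of the complete loop is particularly useful, since it covers the learning transient and gives a robustness margin. Didinsky and Başar (1994) posed the search for such bounds as a dynamic game, and Vinnicombe (2004) studied first order cases.

For a finite set of linear models, Rantzer (2021) gave matrix inequalities under which least squares switching achieves a given gain, and left open how to determine the minimal gain. Later work has treated their numerical solution (Cederberg et al., 2022), their feasibility (Bencherki and Rantzer, 2023), and extensions to periodic switching and output feedback (Kjellqvist and Rantzer, 2024). All these tests are sufficient conditions. Explicit solutions are also known for special model sets (Rantzer, 2020, 2025, 2026), in the last case with randomized inputs. To our knowledge, no test of this type has been proved necessary for general finite sets.

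This paper extends the inequalities of Rantzer (2021) and proves the converse. Related converse theorems exist for stability and stabilization under arbitrary switching (Ahmadi et al., 2014; Alves Lima et al., 2025). They benefit from convex Lyapunov functions. In the adaptive problem, requiring convexity in the data can itself increase the gain, so a different construction is needed.

Sections 2–4 give notation, the problem and the earlier test. Section 5 shows that no bound of the earlier form can be exact in general. The main result is in Section 6, and three matrix lemmas are proved in the appendix.

## 2. Notation

We write $|x|_P^2=x^\top Px$, also for indefinite $P$, and $\langle A,B\rangle=\operatorname{trace}(A^\top B)$. Matrix norms and distances are Frobenius. Vertical stacking is denoted $(x,y)$, and $e_i$ is a unit coordinate vector. A $\delta$-net of a set is a subset that comes within distance $\delta$ of each of its points. For $\delta\le1$, every subset of the unit ball in $\mathbb R^d$ has a $\delta$-net with at most $(3/\delta)^d$ elements.

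## 3. Minimax Adaptive Control

Let $Q\succ0$, $R\succ0$ and $(A_i,B_i)\in\mathbb R^{n\times n}\times\mathbb R^{n\times m}$, $i=1,\dots,N$, be given. Consider
$$x_{t+1}=A_ix_t+B_iu_t+w_t,\tag{1}$$
$$u_t=\mu_t(x_0,\dots,x_t,u_0,\dots,u_{t-1}),\tag{2}$$
where $i$ is constant but unknown and the $\mu_t$ are arbitrary deterministic maps. Put $\xi=(x,u)$, $G_i=[A_i\;\;B_i]$, $W=\operatorname{diag}(Q,R)$ and
$$J_\mu(x_0):=\sup_{i,w,T}\sum_{t=0}^T\left(|\xi_t|_W^2-\gamma^2|w_t|^2\right).\tag{3}$$
The law $\mu$ has *gain at most* $\gamma$ if $J_\mu(0)\le0$. Let $\gamma_*$ be the infimum of all $\gamma>0$ for which such a law exists, with $\gamma_*=\infty$ if there is none. Since $x_1=w_0$ for such a law, $\gamma_*>0$.

The fit of the models to past data is recorded in $z_t\in\mathbb R^N$, where $z_0=0$ and
$$z_{t+1}=z_t+d(\xi_t,x_{t+1}),\qquad d_i(\xi,v):=\gamma^2|v-G_i\xi|^2.\tag{4}$$
The entry of $z_t$ that belongs to the true model is $\gamma^2\sum_{\tau<t}|w_\tau|^2$.

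## 4. Minimax Dynamic Programming

Give the controller a state $y\in\mathbb R^q$, starting at zero, and put $s=(x,y)$. A real-valued function $\bar V$ *solves the Bellman inequality* if $\bar V(s,z)\ge-\min_i z_i$ and, for all $s$ and $z\ge0$, there are $u$ and $y^+$ such that
$$|\xi|_W^2+\bar V\big((v,y^+),\,z+d(\xi,v)\big)\le\bar V(s,z)\qquad\text{for all }v\in\mathbb R^n.\tag{5}$$
The following is the verification part of Theorem 1 in Rantzer (2021), with $y$ added.

**Proposition 1.** *If $\bar V$ solves the Bellman inequality, then the law that selects $u_t$ and $y_{t+1}$ according to (5) satisfies $J_\mu(x_0)\le\bar V((x_0,0),0)$.*

*Proof.* Sum (5) over $t=0,\dots,T$ with $v=x_{t+1}$, and use $\bar V(s_{T+1},z_{T+1})\ge-\gamma^2\sum_{t\le T}|w_t|^2$. $\square$

We look for solutions of the form
$$\bar V(s,z)=\sup_\alpha\left\{|s|^2_{P_\alpha}-\theta_\alpha^\top z\right\},\tag{6}$$
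where the $P_\alpha$ are symmetric and the $\theta_\alpha$ are probability vectors. If the upper left $n\times n$ block of $P$ is $\prec\gamma^2I$, define the symmetric matrix $\Psi_{K,L}(P,\theta)$ by
$$|s|^2_{\Psi_{K,L}(P,\theta)}:=|\xi|_W^2+\max_v\left\{|(v,Ls)|_P^2-\theta^\top d(\xi,v)\right\},\qquad\xi=(x,-Ks).\tag{7}$$

Theorem 3 of Rantzer (2021), in its corrected version, has $q=0$. It assumes that $0\prec P_{ij}=P_{ji}\prec\gamma^2I$ and
$$\Psi_{K_k}\big(P_{ij},(e_i+e_j)/2\big)\preceq P_{jk}\qquad\text{unless }i\ne j=k.\tag{8}$$
It concludes that $J_\mu(x_0)\le\max_{i,j}|x_0|^2_{P_{ij}}$ for the law $u=-K_kx$, where $k$ minimizes $z_k$.

**Example 1.** Condition (8) can fail for every $\gamma$ although $\gamma_*$ is finite. Take $n=N=3$, $Q=I$, $B_j=0$ and, with indices modulo three,
$$A_je_j=e_{j+1},\qquad A_je_{j+1}=e_{j+2},\qquad A_je_{j+2}=0.$$
Each $A_j$ is a contraction with $A_j^3=0$, so $\gamma_*\le3$. The matrices $A_j$ and $A_{j+1}$ agree on $e_{j+1}$. Evaluating (8) on this vector, with $i=j+1$ and $k=j-1$, gives
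$$1+|e_{j+2}|^2_{P_{j+1,j}}\le|e_{j+1}|^2_{P_{j,j-1}}.$$
Summation over $j$ yields the contradiction $3\le0$.

## 5. Systems with unknown input direction

One might hope to remove the conservatism by using more terms and general weights in (6). The next result shows that this is not enough, even with infinitely many terms and arbitrary nonlinear feedback.

**Theorem 2.** *Let $n=m=1$, $Q=1$, $a\ge1$ and $0<R\le a^{-3}$. For the two models $(a,1)$ and $(a,-1)$, it holds that $\gamma_*\le2a+2$. However, if the Bellman inequality has a solution of the form (6) with $q=0$, then*
$$\gamma\ge(1+\sqrt2)\,a-C,$$
*where $C$ is an absolute constant.*

*Remark 1.* The upper bound uses periodic compensation, a classical tool for simultaneous stabilization (Khargonekar et al., 1985). The number $a+\sqrt{1+a^2}$ below is familiar from Vinnicombe (2004). The new part is the lower bound, which shows a loss of more than 20% for large $a$.

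*Proof.* With $u_t=(-1)^tax_t$, the closed loop coefficient alternates between $0$ and $2a$. The map from $w$ to $x$ is then block diagonal with blocks $\left[\begin{smallmatrix}1&0\\2a&1\end{smallmatrix}\right]$, possibly preceded by a scalar block $1$. Hence
$$\gamma_*\le\sqrt{1+Ra^2}\,\big(a+\sqrt{1+a^2}\big)\le2a+2.$$

For the second claim, put $c=\gamma/a$. We may assume $c\le3$. The set
$$\mathcal Z:=\{r=(r_+,r_-)\ge0:\ \bar V(1,a^2r)\le0\}$$
is nonempty, closed and convex. A point remains in it when its entries are increased. Taking $v=G_i\xi$ in (5) gives $\bar V(x,z)\ge x^2-\min_i z_i$, so $r_\pm\ge a^{-2}$ on $\mathcal Z$.

Given $r\in\mathcal Z$, let $u=a\kappa$ satisfy (5) at $(1,a^2r)$, and call $\kappa$ the input of $r$. Insert $v=a/\sigma$ and use $\bar V(v,z)=v^2\bar V(1,z/v^2)$. It follows that the point with entries
$$c^2\big(1-(1\pm\kappa)\sigma\big)^2+r_\pm\sigma^2/a^2\tag{9}$$
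belongs to $\mathcal Z$. By closedness, this also holds for $\sigma=0$. Taking $\sigma=1/(1\pm\kappa)$ when it is defined, we obtain
$$r_\pm\ge(1\pm\kappa)^2.$$

Let $r_0$ be minimal with $(r_0,r_0)\in\mathcal Z$. After relabelling the models, we may assume that this point has input $\kappa\ge0$. The choice $\sigma=0$ shows that $1\le(1+\kappa)^2\le r_0\le c^2$. The choice $\sigma=1$ shows that $\sqrt{r_0}\le c\kappa+3/a$. Therefore
$$c\le(c-1)\sqrt{r_0}+3/a.\tag{10}$$

Next, $\sigma=1/(1+\kappa)$ gives a point $(O(a^{-2}),O(1))$ in $\mathcal Z$. Its input must be $-1+O(1/a)$, so (9) with $\sigma=1/2$ gives a point $(c^2+O(1/a),O(a^{-2}))$. The input of that point is $1+O(1/a)$, and $\sigma=1/2$ now gives $(O(a^{-2}),c^2+O(1/a))$. All implied constants are absolute.

The average of the last two points lies in $\mathcal Z$, so $r_0\le c^2/2+O(1/a)$. Substitution in (10) gives $c\ge1+\sqrt2-O(1/a)$. $\square$

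## 6. Exact conditions in the general case

The gap disappears when the controller has linear states and the switching rule contains quadratic terms.

**Theorem 3.** *Given the data of Section 3, $\gamma>0$ and $q\ge0$, consider finitely many quadruples $(K_k,L_k,H_k,h_k)$ and pairs $(P_\alpha,\theta_\alpha)$. Here $K_k\in\mathbb R^{m\times(n+q)}$, $L_k\in\mathbb R^{q\times(n+q)}$ and $h_k\in\mathbb R^N$, the matrices $H_k,P_\alpha$ are symmetric of size $n+q$, and the $\theta_\alpha$ are probability vectors. Impose the following conditions:*

*(i) The upper left $n\times n$ block of every $P_\alpha$ is $\prec\gamma^2I$. For every $i$, some $\alpha$ has $\theta_\alpha=e_i$ and $P_\alpha\succeq0$.*

*(ii) For every $k$ and $\alpha$ there are a probability vector $\nu$ and numbers $\pi_l\ge0$ such that*
$$\Psi_{K_k,L_k}(P_\alpha,\theta_\alpha)\preceq\sum_\beta\nu_\beta P_\beta+\sum_l\pi_l(H_k-H_l),\tag{11}$$
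$$\theta_\alpha=\sum_\beta\nu_\beta\theta_\beta-\sum_l\pi_l(h_k-h_l).\tag{12}$$

*Then the following statements hold.*

*(a) Under (i)–(ii), the function (6) solves the Bellman inequality. The bound $J_\mu(x_0)\le\max_\alpha|(x_0,0)|^2_{P_\alpha}$ holds for*
$$u_t=-K_{k_t}s_t,\qquad y_{t+1}=L_{k_t}s_t,\qquad k_t\in\arg\min_k\left\{|s_t|^2_{H_k}+h_k^\top z_t\right\}.\tag{13}$$
*In particular, this law has gain at most $\gamma$.*

*(b) If $\gamma>\gamma_*$, then (i)–(ii) have a solution with $q=n+m+N$ and all $h_k=0$. For fixed data and $\gamma$ sufficiently close to $\gamma_*$, at most $(\gamma-\gamma_*)^{-Cq^6}$ quadruples and pairs are needed, where $C$ is an absolute constant.*

*(c) The solution in (b) can be chosen so that, for some $c>0$ and $0<\vartheta<1$,*
$$|s_t|^2\le c\,\vartheta^t|s_0|^2+c\sum_{\tau<t}\vartheta^{t-1-\tau}|w_\tau|^2\tag{14}$$
*holds for every model, disturbance and initial state $s_0$.*

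Thus $\gamma_*$ is exactly the infimum of those $\gamma$ for which (i)–(ii) are feasible with $q=n+m+N$.

*Remark 2.* To recover (8), take $q=0$, $H_k=0$, $h_k=e_k$ and the pairs $(P_{ij},(e_i+e_j)/2)$. For $\alpha=(i,j)$, concentrate $\nu$ on $(j,k)$ and let $\pi=e_i/2$. If $i\ne j=k$, first interchange $i$ and $j$. The terms $H_k-H_l$ are S-procedure terms of the kind used by Geromel and Colaneri (2006).

*Remark 3.* When the gains, weights and multipliers are fixed, (11) is equivalent to a linear matrix inequality in $P$ and $H$. The joint search is nonconvex, as it is for (8).

*Remark 4.* Least squares switching need not satisfy (14). Consider the plant of Theorem 2 with $a>1$ and feedback gains $\pm K$, where $K>0$. Let $x_0=1$, and let the initial sign estimate be wrong. A constant disturbance can hold $x_t=1$ for $T$ steps, while the lead of the wrong model grows linearly in $T$. If the disturbance is then removed, the state reaches order $\sqrt T$ before the controller switches.

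*Remark 5.* In (b), the state $y$ stores approximations of the previous $(x,u)$ and of the square roots of $N$ unused cost allowances. The main difficulty is that the multipliers in (11) need a decrease condition on positive semidefinite matrices of every rank, whereas a trajectory only supplies the rank one matrices $ss^\top$. This is the usual source of loss in the S-procedure (Pólik and Terlaky, 2007). We avoid it by keeping $y$ near finitely many lines in general position. A sum of few such rank one terms can be separated by a linear map. A sum of many has enough rank to produce any prescribed Gram matrix of the next controller state.

*Proof of (a).* Let $k$ be selected by (13). For every $\alpha$ and $v$, (7), (11) and (12) give
$$\begin{aligned}
&|\xi|_W^2+|(v,L_ks)|^2_{P_\alpha}-\theta_\alpha^\top\big(z+d(\xi,v)\big)\\
&\quad\le\sum_\beta\nu_\beta\left(|s|^2_{P_\beta}-\theta_\beta^\top z\right)+\sum_l\pi_l\left(|s|^2_{H_k-H_l}+(h_k-h_l)^\top z\right)\le\bar V(s,z).
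\end{aligned}$$
This proves (5). Condition (i) gives $\bar V\ge-\min_i z_i$, so Proposition 1 applies. $\square$

*Proof of (b).* Choose $\varepsilon>0$ with $(1+\varepsilon)^2\gamma_*\le\gamma$, below a threshold that depends only on the models, $Q$ and $R$. The constants in $O(\cdot)$ depend only on the same data. Put
$$g^2=(1+\varepsilon)^3\gamma_*^2,\qquad b=g^2(1+1/\varepsilon)\max_i\|A_i\|^2.$$
Write $y=(\hat x,\hat u,\zeta)\in\mathbb R^n\times\mathbb R^m\times\mathbb R^N$ and $\hat\xi=(\hat x,\hat u)$. Define the quadratic forms
$$|s|^2_{\Pi_i}:=\zeta_i^2+g^2|x-G_i\hat\xi|^2,\qquad f_i(x,y):=|x|_Q^2+|\hat u|_R^2+\zeta_i^2+b|x-\hat x|^2.$$
Both have norm $O(1/\varepsilon)$.

Given $L$, we always let $-K$ consist of the $m$ rows of $L$ that produce $\hat u$. For $\xi=(x,\hat u)$, Young's inequality and $(1+\varepsilon)g^2\le\gamma^2$ give
$$g^2|v-G_i\hat\xi|^2\le\gamma^2|v-G_i\xi|^2+b|x-\hat x|^2.$$
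Consequently,
$$0\le|s|^2_{\Psi_{K,L}(\Pi_i,e_i)}\le f_i(x,Ls).\tag{15}$$

*Step 1: Decrease for vectors.* Fix a law (2) with gain at most $\sqrt{1+\varepsilon}\,\gamma_*$. Feed it any sequence $x_0=0,x_1,\dots,x_t$, and define
$$\Sigma=\sum_{\tau\le t}|\xi_\tau|_W^2,\qquad c_i=g^2\sum_{\tau<t}|x_{\tau+1}-G_i\xi_\tau|^2-(1+\varepsilon)\Sigma.$$
Every model can generate this sequence with a suitable disturbance. The gain bound with $w_t=0$ therefore gives $c_i\ge\varepsilon\Sigma$ for all $i$. Also $c_i=O(\Sigma)$.

Let $\mathcal U$ consist of all real multiples of the vectors $(\xi_t,\sqrt{c_1},\dots,\sqrt{c_N})$ obtained in this way. The sequence with $t=0$ gives the zero vector, since the gain bound forces $u_0=0$. On $\mathcal U$ we have $|y|^2=O(\zeta_i^2/\varepsilon)$ for every $i$.

We claim that for every $s=(x,y)\in\mathbb R^n\times\mathcal U$ there is $y^+\in\mathcal U$ with $|y^+|=O(|s|)$ and
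$$f_i(x,y^+)\le|s|^2_{\Pi_i}-\varepsilon^5|s|^2\qquad\text{for all }i.\tag{16}$$

If $|x|^2\le\varepsilon^3|s|^2$, take $y^+=0$. Then $f_i(x,0)=O(\varepsilon^2|s|^2)$, while $|s|^2_{\Pi_i}\ge\zeta_i^2$ is at least a positive constant times $\varepsilon|s|^2$. Hence (16) holds.

Otherwise, write $y$ as a multiple $a\ne0$ of the vector of some sequence. Append $x_{t+1}=x/a$, and let $y^+=(x,u,\zeta^+)$ be $a$ times the vector of the longer sequence. Then
$$(\zeta_i^+)^2+(1+\varepsilon)|(x,u)|_W^2=|s|^2_{\Pi_i}.$$
Thus $|y^+|=O(|s|)$ and $f_i(x,y^+)\le|s|^2_{\Pi_i}-\varepsilon|x|_Q^2$, which again gives (16).

*Step 2: Decrease for matrices.* Apply Lemma 4 to the unit vectors of $\mathcal U$, with $\delta=\varepsilon^7$. This gives unit vectors $y^1,\dots,y^p$. Let $\mathcal Y$ be the convex cone generated by the matrices $y^j(y^j)^\top$, and let $\rho\le\delta$ be as in Lemma 5.

Choose a $\rho^3$-net $\mathcal E$, containing $0$, of the set
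$$\{E=E^\top:\ \|E\|\le1,\ \langle E,Y\rangle\le0\text{ for all }Y\in\mathcal Y\}.$$
For any symmetric $Y$, the maximum of $\langle E,Y\rangle$ over this set is the distance from $Y$ to $\mathcal Y$. Our pairs are
$$P_{iE}=\Pi_i+\rho^{-4}\operatorname{diag}(0,E),\qquad\theta_{iE}=e_i,\qquad E\in\mathcal E.$$
They satisfy (i), since their upper left block is $g^2I$ and $P_{i0}\succeq0$.

Let $\mathcal D$ be the set of positive semidefinite matrices of size $n+q$ and trace one. We claim that for every $X\in\mathcal D$ there is $L$ with $\|L\|=O(1/\rho)$ and
$$\langle\Psi_{K,L}(P_{iE},e_i),X\rangle\le\max_{E'\in\mathcal E}\langle P_{iE'},X\rangle-\varepsilon^5/2\qquad\text{for all }i,E.\tag{17}$$

Let $Y$ be the lower right $q\times q$ block of $X$, so that $\|Y\|\le1$. If its distance to $\mathcal Y$ exceeds $2\rho^3$, then some $E'\in\mathcal E$ has $\langle E',Y\rangle\ge\rho^3$. The maximum in (17) is then at least $1/\rho\ge\varepsilon^{-7}$. With $L=0$ the left side is $O(1/\varepsilon)$, so (17) holds.

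Otherwise, take $\mathbf s$ and $\bar{\mathbf s}$ from Lemma 5, and denote the columns of $\mathbf s$ by $s_j=(x_j,y_j)$. Treat each column of $\bar{\mathbf s}$ as follows: move its lower part to $\mathcal U$, apply (16), and move the result to a multiple of one of $y^1,\dots,y^p$. By Lemma 4, both moves can be made with relative error $O(\delta)$.

Collect the resulting vectors $y_j^+$ in a matrix $\mathbf y^+$. Then $\|\mathbf y^+\|=O(1)$ and $\mathbf y^+(\mathbf y^+)^\top\in\mathcal Y$. All matrices involved have norm $O(1)$, and all perturbations have norm $O(\delta)$. Since $\|\mathbf s\|=1$, summation of (16) gives
$$\sum_jf_i(x_j,y_j^+)\le\langle\Pi_i,X\rangle-\varepsilon^5+O(\delta/\varepsilon).$$

The matrix $\mathbf y^+$ has $q$ rows, and it has a zero column wherever $\bar{\mathbf s}$ does. By Lemma 5, its rank is at most the number of singular values of $\mathbf s$ that are $\ge\rho$. Lemma 6 therefore gives $L$ with $\|L\|=O(1/\rho)$ and
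$$LXL^\top=\mathbf y^+(\mathbf y^+)^\top\in\mathcal Y.$$
Replacing $\mathbf y^+$ by $L\mathbf s$ affects only the term with coefficient $b$ in the sum above, since the other terms depend on $\mathbf y^+$ only through its Gram matrix. By Lemma 6, that term grows by at most $O(\rho/\varepsilon)$. Now (15) yields
$$\begin{aligned}
\langle\Psi_{K,L}(P_{iE},e_i),X\rangle&\le\sum_jf_i(x_j,Ls_j)+\rho^{-4}\langle E,LXL^\top\rangle\\
&\le\langle\Pi_i,X\rangle-\varepsilon^5+O(\varepsilon^6).
\end{aligned}$$
This proves (17).

*Step 3: Switching rule and multipliers.* Let $\{X_k\}$ be a $\rho^7$-net of $\mathcal D$, and let $(K_k,L_k)$ satisfy (17) at $X_k$. Put $h_k=0$ and $H_k=\|X_k\|^2I-2X_k$. For $X\in\mathcal D$,
$$\langle H_k-H_l,X\rangle=\|X-X_k\|^2-\|X-X_l\|^2.$$
Fix $k,i,E$ and consider the finite family of matrices
$$P_{iE'}-\Psi_{K_k,L_k}(P_{iE},e_i)\quad(E'\in\mathcal E),\qquad\quad H_k-H_l\quad(\text{all }l).$$
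Every $X\in\mathcal D$ has positive inner product with one of them. Indeed, if this fails for all matrices of the second kind, then $\|X-X_k\|\le\rho^7$. Those of the first kind have norm $O(\rho^{-6})$ by (15). Hence (17) shows that one of their inner products with $X$ is at least $\varepsilon^5/2-O(\rho)>0$.

By the minimax theorem, some convex combination of the family is positive definite. Matrices of the first kind must have positive total weight in it, because $\langle H_k-H_l,X_k\rangle\le0$. Division by that weight gives (11) with strict inequality. The vector $\nu$ is supported on pairs with the same $i$, so (12) holds too.

*Step 4: Size.* The formulas in Lemmas 4 and 5 give $\log(1/\rho)\le C_1q^4\log(1/\varepsilon)$ with an absolute constant $C_1$. There are at most $(3/\rho^7)^{(n+q)^2}$ quadruples and $N\big(1+(3/\rho^3)^{q^2}\big)$ pairs. For $\gamma$ close to $\gamma_*$ we may take $\varepsilon=\sqrt{\gamma/\gamma_*}-1\ge(\gamma-\gamma_*)^2$, and the stated bound follows. $\square$

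*Proof of (c).* Let $i$ be the true model and put $V_i(s)=\max_E|s|^2_{P_{iE}}\ge0$. The inequalities found in Step 3 are strict and finite in number. Hence, for some $\eta>0$,
$$V_i(s_{t+1})\le V_i(s_t)-\eta|s_t|^2+\gamma^2|w_t|^2$$
for all $s_t$ and $w_t$. Taking $w_t=0$ shows that $V_i(s)\ge\eta|s|^2$. Also $V_i(s)\le\bar\eta|s|^2$ for some $\bar\eta>\eta$. Iteration gives (14) with $\vartheta=1-\eta/\bar\eta$. $\square$

## 7. Conclusions

Theorem 3 characterizes the infimal gain of deterministic state feedback for every finite set of linear models. It keeps the two main features of Rantzer (2021): a maximum of quadratic forms as cost bound, and switching between linear gains. Theorem 2 shows that such a bound must in general involve additional states.

The characterization is a feasibility test, and it does not give $\gamma_*$ in closed form. Feasibility at $\gamma=\gamma_*$ is not asserted. The bound on the number of inequalities is far too large for computation, so it remains to identify model sets that admit small solutions.

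## 8. Appendix: Gram matrices

**Lemma 4.** *Let $\mathcal S$ be a nonempty set of unit vectors in $\mathbb R^q$ and let $0<\delta\le1/(2q)$. Put*
$$p=\lceil3/\delta\rceil^q,\qquad\omega=\big(\delta/(2qp^q)\big)^q.$$
*There are unit vectors $y^1,\dots,y^p$ such that each lies within $3q\delta$ of a point of $\mathcal S$, each point of $\mathcal S$ lies within $3q\delta$ of one of them, and every matrix formed by at most $q$ of them has all singular values $\ge\omega$.*

*Proof.* Take a $\delta$-net of $\mathcal S$, with repetitions so that it has $p$ points. Move the points, one at a time and by at most $\delta$ in each coordinate, to the grid $(\delta/p^q)\mathbb Z^q$. There are at least $2p^q$ choices per coordinate, so a proper subspace contains at most a fraction $1/(2p^q)$ of the candidates. At most $p^q$ subspaces are spanned by fewer than $q$ earlier points, so all of them can be avoided.

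Any $q$ of the new points then have a determinant of modulus at least $(\delta/p^q)^q$. Their lengths lie between $1/2$ and $2$. After normalization, the distance bounds hold and the determinants have modulus at least $(\delta/(2p^q))^q$. No singular value exceeds $q$, so the smallest is at least $\omega$. Removing columns does not decrease it. $\square$

**Lemma 5.** *In the setting of Lemma 4, suppose that $p\ge n+q$. Let $\mathcal Y$ be the convex cone generated by the $y^j(y^j)^\top$, and put*
$$\lambda=\omega\delta/(12p),\qquad\rho=\lambda^{q+1}.$$
*Let $X\succeq0$ have size $n+q$ and trace one, and let its lower right $q\times q$ block $Y$ lie within $2\rho^3$ of $\mathcal Y$. Then there are matrices $\mathbf s,\bar{\mathbf s}$ such that:*

- *$X=\mathbf s\mathbf s^\top$ and $\|\mathbf s-\bar{\mathbf s}\|\le(n+1)\delta$;*
- *the last $q$ entries of each column of $\bar{\mathbf s}$ form a multiple of some $y^j$;*
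- *if $\bar{\mathbf s}$ has $r$ nonzero columns, then $\mathbf s$ has at least $\min\{q,r\}$ singular values $\ge\rho$.*

*Proof.* Write the nearest point of $\mathcal Y$ as $\bar Y=\bar{\mathbf y}\bar{\mathbf y}^\top$, where $\bar{\mathbf y}=[a_1y^1\;\cdots\;a_py^p]$. Renumber so that $a_1\ge\dots\ge a_p\ge0$.

The inequality of Powers and Størmer (1970) states that, for positive semidefinite matrices, $\|Y^{1/2}-\bar Y^{1/2}\|^2$ is at most the trace norm of $Y-\bar Y$. Here that norm is at most $2\sqrt q\rho^3\le\rho^2$. Matrices of equal size with the same Gram matrix differ by an orthogonal right factor. We can therefore choose $\mathbf s=(\mathbf x,\mathbf y)$ with $p$ columns, $\mathbf s\mathbf s^\top=X$ and $\|\mathbf y-\bar{\mathbf y}\|\le\rho$.

Let $k$ be the largest index $\le q$ with $a_k\ge\lambda^k$, or $k=0$ if there is none. If $k=q$, take $\bar{\mathbf s}=(\mathbf x,\bar{\mathbf y})$. Then $\mathbf y$, and hence $\mathbf s$, has $q$ singular values $\ge\omega\lambda^q-\rho\ge\rho$.

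If $k<q$, let $\bar{\mathbf y}_1$ consist of the first $k$ columns of $\bar{\mathbf y}$. Since $a_j<\lambda^{k+1}$ for $j>k$,
$$\big\|\mathbf y-[\bar{\mathbf y}_1\;\;0]\big\|\le2p\lambda^{k+1}=\omega\delta\lambda^k/6.\tag{18}$$
Partition $\mathbf x=[\mathbf x_1\;\;\mathbf x_2]$ in the same way. An orthogonal transformation of the last $p-k$ columns of $\mathbf s$ makes the columns of $\mathbf x_2$ orthogonal, and preserves $X$ and (18). Obtain $\bar{\mathbf x}_2$ by setting the columns shorter than $\delta$ to zero, and put
$$\bar{\mathbf s}=\begin{bmatrix}\mathbf x_1&\bar{\mathbf x}_2\\ \bar{\mathbf y}_1&0\end{bmatrix}.$$
The first two properties follow, since $\mathbf x_2$ has at most $n$ nonzero columns.

Let $M$ consist of the $r$ nonzero columns of $\bar{\mathbf s}$. If $|M(v_1,v_2)|\le1$, then $|v_1|\le1/(\omega\lambda^k)$ and $\delta|v_2|\le1+|v_1|$. Hence $M$ has $r$ singular values $\ge\omega\delta\lambda^k/3$. By (18), the corresponding columns of $\mathbf s$ have $r$ singular values $\ge\omega\delta\lambda^k/6\ge\rho$. $\square$

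The last lemma is a variant of the orthogonal Procrustes argument (Schönemann, 1966).

**Lemma 6.** *Let $\mathbf s=(\mathbf x,\mathbf y)\in\mathbb R^{(n+q)\times p}$, $\mathbf y^+\in\mathbb R^{q\times p}$ and $S=[I\;\;0]\in\mathbb R^{n\times q}$. If $\mathbf s$ has at least $\operatorname{rank}\mathbf y^+$ singular values $\ge\rho>0$, then there is $L$ with $\|L\|\le\|\mathbf y^+\|/\rho$ and*
$$L\mathbf s\mathbf s^\top L^\top=\mathbf y^+(\mathbf y^+)^\top,\qquad\|\mathbf x-SL\mathbf s\|\le\|\mathbf x-S\mathbf y^+\|+2(n+q)\rho.$$

*Proof.* Let the $r$ columns of $V$ be the right singular vectors of $\mathbf s$ with singular values $\ge\rho$. Then $\mathbf x'=\mathbf xVV^\top$ satisfies $\|\mathbf x-\mathbf x'\|\le(n+q)\rho$. Factor $\mathbf y^+=FU^\top$ with $U^\top U=I_r$.

The matrix $U^\top V$ is a contraction, and a linear function on the $r\times r$ contractions attains its maximum at an orthogonal matrix. Hence some orthogonal $O$ satisfies
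$$\langle\mathbf x',S\mathbf y^+\rangle=\langle\mathbf xV,SFU^\top V\rangle\le\langle\mathbf xV,SFO\rangle=\langle\mathbf x',SFOV^\top\rangle.$$
Since $FOV^\top$ and $\mathbf y^+$ have the same Gram matrix, it follows that
$$\|\mathbf x'-SFOV^\top\|\le\|\mathbf x'-S\mathbf y^+\|.$$
Take $L=FOV^\top\mathbf s^\dagger$, where $\mathbf s^\dagger$ is the pseudoinverse. Then $L\mathbf s=FOV^\top$ and $\|L\|\le\|F\|/\rho$. The triangle inequality completes the proof. $\square$
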